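# Whether and When to Preempt in the M/G/1 with Preemption Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

When preemption is free, SRPT and the Gittins policy minimize mean response time in the M/G/1. What replaces them when pausing and resuming jobs takes time is an open problem. We split this problem into two questions: *whether* preemption helps at all, and *when* to preempt if it does.

The first question has a closed-form answer. Consider a multiclass M/G/1 with linear holding costs, whose sizes and overheads have finite variance. We give one inequality per class that is necessary and sufficient for the nonpreemptive $c\mu$ rule to be optimal among all stable policies, preemptive or not.

The second question is intractable, even for mean response time with a single deterministic pause length and instantaneous resumes. If sizes are unknown and take at most four values per class, finding an optimal action is *PSPACE-hard at every load*. Without arrivals, the problem is PSPACE-complete, and it has no fully polynomial approximation scheme unless P = PSPACE. If sizes are known, finding an optimal action is *#P-hard*, by a reduction that uses very light traffic and exponentially fine precision. Under standard complexity assumptions, neither SRPT nor Gittins has an exactly optimal polynomial-time counterpart under overhead.

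## 1 Introduction

Optimal scheduling in the M/G/1 is well understood when preemption is free. Shortest Remaining Processing Time (SRPT) minimizes mean response time if job sizes are known [14], and the Gittins policy does so if they are not [17]. Both compute one number per job and serve the job with the best number.

Real servers spend time pausing and resuming jobs. Scully [15] posed optimal scheduling under such *preemption overhead* as an open problem in 2019, and recent work still lists it as open [10]. Progress has instead come from analyzing particular policies. Ramakrishna, Peng, and Scully [13] derive the response time transform of preemptive priority under stochastic pause and resume overheads. A designer facing their model has two further questions. Is preemption worth using at all? If so, when should a job be preempted?

We show that *the first question has an exact closed-form answer, while the second is computationally intractable*, with either known or unknown sizes. This gives the optimal policy on one side of an explicit boundary. Under standard complexity assumptions, it also rules out an efficient exact solution of the general problem. It does not rule out good approximations.

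### 1.1 Challenges and New Techniques

Under static priority, a job's preemptions depend only on the arrivals during its own service, so its overhead can be folded into its size [13]. An optimal policy need not be local in this way. A pause delays every job present and every job that arrives later in the busy period.

We account for this delay with an identity that compares any policy to the nonpreemptive $c\mu$ rule. Each decision incurs an explicit *regret*, which is a constant plus one term per waiting job. Preemption is useless exactly when no regret can be negative.

For hardness, the obstacle is that jobs are independent, and without overhead the problem decomposes job by job. We show that overhead couples the jobs. A short stretch of work is not worth a pause of its own, so it must be attached to the run before it or the run after it. These binary choices interact quadratically, which lets us encode a game against chance.

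With known sizes, the only randomness comes from arrivals. There we show that the optimal average cost encodes a counting problem, and that this cost can be read off from the threshold at which preemption becomes optimal.

### 1.2 Contributions and Outline

In this paper, we:

* Derive the regret identity (Section 3).
* Characterize when never preempting is optimal, for sizes and overheads of finite variance (Theorem 4.1).
* Prove that optimal scheduling with unknown sizes is PSPACE-hard, with or without arrivals (Theorem 5.1).
* Prove that optimal scheduling with known sizes is #P-hard (Theorem 6.1).

In both hardness results, the number of classes is part of the input.

### 1.3 Prior Work

**Queues with overhead.** Besides [13], Goerg [7] analyzes SRPT with overhead, Scully and Harchol-Balter [18] tune preemption checkpoints, and Ni and Tripathi [10] analyze multilevel policies with age-dependent overhead. These works study fixed families of policies, whereas we optimize over all policies.

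**Index policies.** The $c\mu$ rule is optimal among nonpreemptive policies [4]. For one class without overhead, Aalto, Ayesta, and Righter [1] show that first-come first-served (FCFS) is optimal exactly when a job's mean remaining size never exceeds its initial mean. Theorem 4.1 contains this characterization for sizes of finite variance. Our quadratic potential follows the approach of Whittle [22], and integrating over index thresholds follows [16, 17]. Banks and Sundaram [2] show that bandits with switching costs have no optimal index, which leaves other efficient algorithms possible.

**Complexity of stochastic scheduling.** PSPACE-hardness is known for stochastic scheduling with precedence constraints [11] and for restless bandits [12]. Moseley, Pruhs, Uetz, and Zhou [9] show that computing the optimal expected cost on parallel machines is #P-hard. Our model has one server and independent jobs that do not change while waiting, and we prove hardness of the *decisions* as well as the cost. Our reductions borrow three classical devices: pairwise interchange accounting [20], the quadratic form of weighted completion time [6], and sums of truncated powers, as in hardness of volume computation [5].

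## 2 System Model

We use the model of [13], adding holding costs and allowing general policies. Jobs of class $k\in\{1,\dots,n\}$ arrive as a Poisson process of rate $\lambda_k>0$. They have i.i.d. sizes $S_k>0$ and holding cost $w_k>0$ per unit time. We write $\lambda=\sum_k\lambda_k$ and $\rho_k=\lambda_k\mathbb E[S_k]$. We assume that the load $\rho=\sum_k\rho_k$, which excludes overhead, is below $1$.

The scheduler sees each job's class and *age*, meaning its attained service. Sizes are *known* if every $S_k$ is deterministic.

### 2.1 Preemption Overhead

To stop serving an unfinished class $k$ job, the server must perform a *pause* of length $C_k$. Before serving that job again, it must perform a *resume* of length $D_k$. Overheads are independent and nonpreemptible, with means $c_k$ and $d_k$. Starting a *fresh* job, one never served before, is free. All of $S_k$, $C_k$, and $D_k$ have finite second moments.

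### 2.2 Policies and Their Costs

Let $N(t)$ be the number of jobs present, $H(t)$ their total holding cost, and $\tau$ the first time the system is empty. A policy may idle, randomize, and use the whole history of the current busy period. It makes finitely many decisions in bounded time. We consider only *stable* policies, meaning $\mathbb E\int_0^\tau H\,dt<\infty$. Starting from one arrival to an empty system, the average cost is
$$
J(\pi)=\frac{\mathbb E\int_0^\tau H\,dt}{1/\lambda+\mathbb E[\tau]},\qquad J^*=\inf_\pi J(\pi).
$$
If all $w_k=1$, then $J(\pi)/\lambda$ is the mean response time.

An *action* says what to do unless an arrival or completion comes first. It names the job to serve, which is the current job if there is one, and an age at which to pause it, possibly never. A free server may instead idle until the next arrival. A *stationary* policy chooses its action as a function of the state.

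As usual in average-cost control, the *relative cost* of a policy from state $X$ is $\mathbb E\int_0^\tau(H-J^*)\,dt$. Let $h(X)$ be its infimum, and let $Q(X,u)$ be its infimum over policies that begin with action $u$. An action is *$\zeta$-optimal* if no other action has $Q$ smaller by more than $\zeta$.

**Observation 2.1.** A busy period has relative cost at least $J^*/\lambda$. Hence, if the system starts empty and is empty at a stopping time $\tau'$ of finite mean, then $\mathbb E\int_0^{\tau'}(H-J^*)\,dt\ge0$.

The first claim restates $J(\pi)\ge J^*$. The second follows because the expected number of busy periods is $\lambda$ times the expected time spent empty.

### 2.3 Computational Problems

We call a system *simple* if all $w_k=1$, all sizes have finite support, all pauses have the same deterministic length, and resumes are instantaneous. Numerical inputs are rationals written in binary.

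* **Optimal Action:** given a simple system, a state, and $\zeta>0$, output a $\zeta$-optimal action.
* **Batch Scheduling:** given a list of fresh jobs from a simple system and no arrivals, decide whether the least expected sum of completion times is at most a given bound.

We use two standard results. The first is Shamir's protocol [19], which has public coins and perfect completeness, with the verifier's final test encoded by the Cook–Levin theorem (see also [3]).

**Theorem 2.2.** *Consider a 3-CNF formula whose variables are set in a given order, some by a player who sees the earlier values and the others by fair coins. It is PSPACE-hard to distinguish "yes" instances, which the player can satisfy with probability $1$, from "no" instances, which the player can satisfy with probability at most $1/2$.*

**Theorem 2.3** (Valiant [21]). *Counting the perfect matchings of a bipartite graph is #P-hard.*

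## 3 Accounting for the Cost of a Preemption

Order the classes so that the ratios $g_k=w_k/\mathbb E[S_k]$ satisfy $g_1\ge\dots\ge g_n$. The *$c\mu$ rule* never idles or preempts, and it always starts a job of greatest ratio. Define
$$
\psi(x)=\int_0^x\frac{dv}{1-\sum_{k:\,g_k>v}\rho_k},\qquad
\Lambda=\sum_k\rho_k\psi(g_k),\qquad
J_0=\sum_k\lambda_k\Big(w_k\mathbb E[S_k]+\tfrac{\Lambda}{2}\mathbb E[S_k^2]\Big).
$$
Exchanging the sum and integral gives
$$
\sum_k\rho_k\,\psi(g_k\wedge x)=\psi(x)-x. \tag{1}
$$

A job is *waiting* unless it is being served or resumed. For a waiting job $j$ with holding cost $w_j$, let $R_j$ be its remaining size, plus one resume if it is not fresh. Moments of $R_j$ are conditional on what the scheduler knows. Fix a *cap* $\bar g\in\{g_1,\infty\}$, and define the job's mean, *index*, and *price* as
$$
m_j=\mathbb E[R_j],\qquad x_j=(w_j/m_j)\wedge\bar g,\qquad q_j=m_j\psi(x_j).
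$$

**Definition 3.1.** A policy accumulates *regret* in three ways. Sums are over waiting jobs, excluding $i$.

* **Over time,** at rate $\sum_j(w_j-m_jx_j)$, plus $\sum_jq_j$ while the server idles.
* **On starting or resuming job $i$,** in the amount $\sum_j m_im_j\big(\psi(x_j)-\psi(x_i)\big)^+$.
* **On pausing a class $k$ job $i$** with mean remaining size $m$, so that $m_i=m+d_k$, in the amount
$$
\kappa+\sum_j m_j\Big[(c_k+d_k)\psi(x_j)-m_i\big(\psi(x_j)-\psi(x_i)\big)^+\Big], \tag{2}
$$
where $\kappa=c_kq_i+w_kd_k+\Lambda\big(md_k+\tfrac12\mathbb E[C_k^2]+\tfrac12\mathbb E[D_k^2]\big)$.

Only (2) can be negative.

The server's *current task* is either a pause or the time needed to resume and finish the current job. Let $R$ be the task's true remaining length, with $R=0$ for a free server. Let $w_0$ be the holding cost of the job being served or resumed, with $w_0=0$ if there is none. Our potential is
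$$
\widetilde V=\sum_{i<j}m_im_j\psi(x_i\wedge x_j)+\sum_j\Big(w_jm_j+\tfrac\Lambda2\mathbb E[R_j^2]\Big)+R\Big(w_0+\sum_jq_j\Big)+\tfrac\Lambda2R^2,
$$
with sums over waiting jobs. We write $V(X)$ for its expectation in state $X$.

**Lemma 3.2** (Regret identity). *Consider a stable policy under which the moments $\mathbb E[R_j^2]$ are uniformly bounded and the negative regrets have an integrable sum. From any state $X$ with no overhead in progress,*
$$
\mathbb E\int_0^\tau(H-J_0)\,dt=V(X)+\mathbb E[\text{regret}].
$$
*In particular, over one busy period,*
$$
J(\pi)=J_0+\frac{\mathbb E[\text{regret}]}{1/\lambda+\mathbb E[\tau]}. \tag{3}
$$

*Proof.* By (1), arrivals increase $\widetilde V$ at expected rate $\sum_j(q_j-m_jx_j)+J_0+\Lambda R$. While the server is busy, $R$ falls at rate $1$, so $\widetilde V$ falls at rate $w_0+\sum_jq_j+\Lambda R$. The net drift is therefore $J_0-H$ plus the regret rate. There is no jump when a task ends.

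When job $i$ starts, its own term moves into the terms involving $R$, with no change in expectation. Its pair term with $j$ changes from $m_im_j\psi(x_i\wedge x_j)$ to $m_iq_j$. The expected jump is thus the start regret.

When job $i$ is paused, the expected terms linking the task and job $i$ to job $j$ change from $mq_j$ to $c_kq_j+m_im_j\psi(x_i\wedge x_j)$. The other terms increase by $\kappa$ in expectation. The expected jump is thus (2).

Now stop at the earliest of $\tau$, time $s$, and the $s$th arrival or decision. Take expectations and let $s\to\infty$. Because $\widetilde V=0$ at $\tau$ and $\widetilde V=O(N^2+R^2)$, it suffices to show that $\sup N^2$ and $\sup R^2$ are integrable. The first is at most $N(0)^2$ plus the sum of $2N+1$ over arrivals, and this sum has mean $\lambda\mathbb E\int_0^\tau(2N+1)\,dt<\infty$. The second is at most twice the sum of the squares of all sizes and overheads in the busy period, which is integrable by Wald's equation.

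Finally, $V$ has mean $J_0/\lambda$ at the start of a busy period, which gives (3). ∎

The $c\mu$ rule has zero regret, so its average cost is $J_0$. This agrees with the classical formula for nonpreemptive priority [8].

## 4 Deciding Whether to Preempt

For each class, define the largest expected work of a paused job,
$$
M_k=d_k+\sup_{a\ge0:\ \mathbb P(S_k>a)>0}\mathbb E[S_k-a\mid S_k>a].
$$

**Theorem 4.1.** *The nonpreemptive $c\mu$ rule attains $J^*$ if and only if, for every class $k$, we have $M_k<\infty$ and*
$$
c_k+d_k\ \ge\ M_k\left(1-\frac{\psi(w_k/M_k)}{\psi(g_1)}\right). \tag{4}
$$

*Proof.* Take $\bar g=g_1$, and let $f_k(M)=M\big(\psi(g_1)-\psi(w_k/M)\big)^+$. This function is continuous, nondecreasing, and unbounded. The condition says $f_k(M_k)\le(c_k+d_k)\psi(g_1)$.

*Sufficiency.* View the bracket in (2) as a function of $\psi(x_j)\in[0,\psi(g_1)]$. It is concave and vanishes at $0$. At the right endpoint it equals $(c_k+d_k)\psi(g_1)-f_k(m_i)$, which is nonnegative because $m_i\le M_k$. So every regret of every policy is nonnegative.

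Any remaining size $R'$ of a class $k$ job satisfies $\mathbb E[R'^2]=2\int_0^\infty\mathbb E[(R'-v)^+]\,dv\le2M_k^2$. Lemma 3.2 therefore applies, and $J(\pi)\ge J_0$.

*Necessity.* Suppose the condition fails for class $k$. Then at some age $a$, a paused class $k$ job has $f_k(m_i)>(c_k+d_k)\psi(g_1)$. Mean remaining size is right-continuous in age, so we may take $a>0$. Each fresh class $1$ job then contributes the same negative amount to (2). Choose $z$ such that $z$ of these contributions outweigh $\kappa$.

Modify the $c\mu$ rule as follows. If the first job of a busy period has class $k$ and reaches age $a$ unfinished, with exactly $z$ class $1$ jobs and no others waiting, pause it. Otherwise, and afterwards, serve jobs nonpreemptively by greatest index. The pause has positive probability and negative regret. There is no other regret, because $w_k/m_i<g_1$ means the cap is inactive. By (3), this policy beats $J_0$. ∎

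Only the means of the overheads matter in (4), and pauses and resumes play different roles.

**Corollary 4.2.**

(a) *With one class, FCFS is optimal if and only if $\mathbb E[S-a\mid S>a]\le\mathbb E[S]+\mathbb E[C]$ at every age $a$.*

(b) *Scale all arrival rates by a common factor. If the $c\mu$ rule is optimal at one load, it is optimal at all higher loads below $1$.*

(c) *Suppose every class has $c_k>0$ and $\mathbb E[S_k-a\mid S_k>a]\le\mathbb E[S_k]$ at every age, as with known or exponential sizes. Then under this scaling, the $c\mu$ rule is optimal at all loads sufficiently close to $1$.*

(d) *If $g_n<g_1$ and $c_n=0$, the $c\mu$ rule is not optimal, however long resumes take.*

*Proof.* For (a), $\psi$ is linear on $[0,g_1]$, so the right side of (4) is $M_1-\mathbb E[S]$.

For (b), raising the load multiplies $\psi'(v)$ by a nonincreasing function of $v$. So $\psi(x)/\psi(g_1)$ cannot decrease for $x\le g_1$.

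For (c), as $\rho\to1$ we have $\psi(x)/\psi(g_1)\to(x/g_n)\wedge1$. The right side of (4) then tends to $(M_k-w_k/g_n)^+\le d_k$.

For (d), we may assume $M_n<\infty$. Since $\psi$ is linear on $[0,g_n]$, the right side of (4) for class $n$ is $M_n-\mathbb E[S_n]\psi(g_n)/\psi(g_1)>d_n$. ∎

For example, take two exponential classes with means $1$ and $2$, equal loads, and mean pause length $0.2$. Nonpreemptive priority minimizes mean response time exactly when $\rho\ge16/17$, whatever the resume times.

## 5 Deciding When to Preempt with Unknown Sizes

We now ask how hard it is to use preemption optimally. Our main hardness result is the following.

**Theorem 5.1.** *Consider simple systems in which each class has at most four possible sizes.*

(a) *Batch Scheduling is PSPACE-complete. For some polynomial $P$, approximating the optimal cost within a factor $1+1/P(\text{input length})$ is PSPACE-hard.*

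(b) *For every fixed rational $\rho\in(0,1)$, Optimal Action is PSPACE-hard on systems of load $\rho$.*

(c) *Unless P = PSPACE, no polynomial-time algorithm computes, for every system as in (b), the actions of a stationary policy that minimizes mean response time.*

We first turn Theorem 2.2 into a game with a quadratic penalty. We then encode the game as a batch of jobs, and finally embed the batch in an M/G/1.

### 5.1 A Bin-Filling Game

A *bin game* has bins $1,\dots,b$ with integer targets, plus a discard bin $0$. Items $1,\dots,I$ are placed in order. Item $j$ has a positive integer weight $a_j$ and two allowed bins $t_j^-<t_j^+$. A *player item* is placed by the player, who sees all earlier placements. A *chance item* has $t_j^-=0$ and is placed by a fair coin. Item $1$ is a player item.

Let $t_j$ be the bin of item $j$, and let $B_r$ be the sum of the targets of bins $r,\dots,b$. The penalty is
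$$
\Phi=\frac12\sum_{r=1}^b\Big(\sum_ja_j\mathbf 1(t_j\ge r)-B_r\Big)^2+\frac18\mathbf 1(t_1=t_1^+).
$$
The first term is $0$ if every bin's total weight equals its target, and it is at least $1/2$ otherwise. Expanding the squares gives explicit functions $\varphi_j$ such that
$$
\Phi=\sum_{i<j}a_ia_j(t_i\wedge t_j)+\sum_j\varphi_j(t_j). \tag{5}
$$
Let $v^\pm$ be the least expected penalty given $t_1=t_1^\pm$.

**Lemma 5.2.** *An instance of Theorem 2.2 can be converted in polynomial time to a bin game with polynomially bounded weights and targets, such that $v^+=1/8$ always, $v^-=0$ for yes instances, and $v^-\ge1/4$ for no instances.*

*Proof.* Add a player variable $y_0$, set first, to every clause. Then rewrite the formula as equations over $\{0,1\}$, using extra player variables that are set last. Each variable $y$ gets a complement with $y+\bar y=1$. Each clause gets three slack variables, and its literals and slacks must sum to $4$.

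Create one bin per equation, whose target is the right side. For a variable $y$ appearing in $e$ equations, create a bin with target $e$ and an item of weight $e$. The item goes in that bin if $y=1$ and is discarded if $y=0$. These items have the same order and owners as the variables. Finally, for each appearance of $y$ in an equation, add a player item of weight $1$ that goes in the bin of $y$ or the bin of that equation.

The bin of $y$ meets its target in just two ways. Either $y=1$ and all its unit items go to equation bins, or $y=0$ and none do. So all targets can be met exactly when the modified formula is satisfied. Setting $y_0=1$ always satisfies it, and setting $y_0=0$ leaves the original formula. ∎

### 5.2 Segments and Charges

A job's possible sizes cut it into *segments*. For a segment $P$, let $p(P)$ be the probability that the job completes at the end of $P$, given that it reaches $P$. We think of this as an independent coin for each segment. The segment's *rank* $r(P)$ is its length divided by $p(P)$.

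Let pauses have length $\varepsilon$. Given a batch policy, list the segments in the order it finishes them. A *switch* occurs when a segment that leaves its job unfinished is followed by a segment of another job. Each switch requires its own pause, and we call all other pauses *spare*. The *charge* of a sample path is
$$
\sum_{\substack{P\text{ before }P'\\ \text{different jobs}}}p(P)\,p(P')\big(r(P)-r(P')\big)^+ \;+\;\varepsilon\sum_{\text{switches}}N\;+\;\varepsilon\cdot\#\{\text{spare pauses}\}.
$$
A *segment policy* never idles, runs whole segments, and has no spare pauses.

**Lemma 5.3.** *There is a polynomial-time computable constant $G$ such that every batch policy costs at least $G+\mathbb E[\text{charge}]$, with equality for segment policies. Some segment policy is optimal.*

*Proof.* A job's completion time is at least the total length of the segments finished by then, plus $\varepsilon$ for each earlier switch. The last job also waits for all spare pauses. These bounds are exact for segment policies.

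Whether $P$ precedes $P'$ is decided before the coin of $P'$ is seen. So two segments of different jobs contribute
$$
p(P)\,p(P')\,\mathbb E[\text{rank of the earlier one};\ \text{both are reached}]
$$
to the expected cost. Whether both are reached does not depend on the policy. Let $G$ be the sum of the mean sizes and of these contributions with the smaller rank substituted. What remains is the expected charge.

Nothing is learned between segment ends, so a segment policy can simulate any policy and reproduce its order. There are finitely many deterministic segment policies, so one is optimal. ∎

### 5.3 From the Game to a Batch of Jobs

Take a game from Lemma 5.2. In this subsection, $O(\cdot)$ hides factors polynomial in the size of the game and independent of $\ell$, where $\ell$ is a sufficiently large polynomial in that size. Set
$$
\varepsilon=\ell^{-6},\qquad\omega=\varepsilon^2\ell^3.
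$$
For a player item, let $p_j=1/\ell$ and $t_j^0=t_j^-$. For a chance item, let $p_j=1/2$ and $t_j^0=t_j^+$. Item $j$ becomes a job with the following segments, in order.

| Segment | Completion probability | Rank |
|---|---|---|
| head | $p_j$ | $r_j=\frac12-(I+1-j)/\ell^2$ |
| middle (player items only) | $\mu_j=2\varepsilon\ell a_j(t_j^+-t_j^-)$ | $\hat r_j$ |
| back | $\varepsilon\ell^2a_j$ | $1-t_j^0/\ell$ |
| tail | $1$ | $3$ |

We add two deterministic jobs: the *first gate*, of size $1/2$, and the *second gate*, of size $2$. We treat the first gate as head $I+1$, with $p_{I+1}=1$ and $r_{I+1}=1/2$. The rank $\hat r_j$ is defined by
$$
\mu_j\sum_{k=j+1}^{I+1}p_k(\hat r_j-r_k)=\omega\big(\varphi_j(t_j^-)-\varphi_j(t_j^+)\big). \tag{6}
$$
Thus $\hat r_j$ is within $O(\ell^{-4})$ of a weighted average of $r_{j+1},\dots,r_{I+1}$. In particular, $\hat r_j>r_j$ and $\hat r_j=1/2+O(\ell^{-2})$.

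A first action has *type $+$* if it starts job $1$ and plans to pause it with its head finished but its middle unfinished. It has *type $-$* if it plans to pause job $1$ with its middle finished but its back unfinished.

**Lemma 5.4.** *There is a polynomial-time computable $G'$ such that the least batch cost among policies whose first action has type $\pm$ is $G'+\omega\big(v^\pm+O(1/\ell)\big)$. Every other first action costs at least $G'+\omega$.*

*Proof.* Let $\mathcal E$ be the event that no middle or back coin indicates completion. It is independent of the head coins, and $\mathbb P(\mathcal E^c)=O(\varepsilon\ell^2)$. We work on $\mathcal E$ until the last step.

A *survivor* is a job that does not complete at its head. Call a path *regular* if it has no spare pauses and finishes segments in this order:

1. Heads $1,\dots,I+1$. A survivor's middle may directly follow its head, in which case the middle is *early*.
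2. The survivors' remaining middles and backs, one job at a time.
3. The second gate, then the tails.

Set $t_j=0$ if job $j$ is not a survivor, $t_j=t_j^-$ if its middle is early, and $t_j=t_j^+$ otherwise.

*Charge of a regular path.* Each survivor has one switch before the next head and one switch after its back. The number of jobs present at these switches depends only on the head coins. Hence so does their total charge, which we call $A$. We have $A=O(\varepsilon)$.

There are three kinds of rank inversions. Inversions between two middles contribute $O(\omega/\ell)$.

Inversions between middle $j$ and the later heads contribute an amount $\chi_j(t_j)=O(\varepsilon/\ell)$. This is $\mu_j\sum_{k>j}p_k(\hat r_j-r_k)^+$ if the middle is early and $\mu_j\sum_{k>j}p_k(r_k-\hat r_j)^+$ otherwise. By (6), $\chi_j(t_j)-\omega\varphi_j(t_j)$ is the same for both choices.

Finally, suppose job $i$ precedes job $j$ in stage 2. Then back $i$ precedes back $j$, and it also precedes middle $j$ if that middle exists and is not early. These inversions contribute
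$$
\omega a_ia_j\big[(t_j^0-t_i^0)^++(t_j-t_j^0)\big]+O(\omega/\ell)
=\omega a_ia_j\big[t_j-(t_i^0\wedge t_j^0)\big]+O(\omega/\ell).
$$
Here $t_j\ge t_i\wedge t_j$, with equality for all pairs if stage 2 goes in decreasing order of $t$. Comparing with (5), a regular path satisfies
$$
\text{charge}\ \ge\ F+\omega\Phi-O(\omega/\ell), \tag{7}
$$
and this is tight up to $O(\omega/\ell)$ for the decreasing order. The term $F$ is an explicit quadratic polynomial in the head coins, and $F+\omega\Phi=A+O(\varepsilon/\ell)$ for every choice of placements. Set $G'=G+\mathbb E[F]$.

*Charge of an irregular path.* Any inversion among heads, gates, and tails costs at least $\ell^{-4}=\varepsilon\ell^2$. A back finished before the first gate or after the second costs at least $\varepsilon\ell^2/4$. Both amounts exceed $A+\varepsilon$.

If neither occurs, all the switches counted in $A$ occur. The path is then irregular only if it has a spare pause, or if some middle is adjacent to neither its head nor its back, which causes an extra switch. So every irregular path has charge at least $A+\varepsilon$. It therefore satisfies (7) with $\varepsilon/2$ to spare, however the surviving player jobs are assigned to bins.

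*Comparison with the game.* Any policy induces placements as follows. A surviving job $1$ is placed according to the type of the first action, if it has one. Other surviving player jobs are placed as above while the path is regular, and in $t_j^+$ afterwards. Each choice is made before any later head coin is seen. So, given $\mathcal E$ and given that all player jobs survive, the policy induces a valid strategy for the game. The latter event has probability $1-O(1/\ell)$.

Charges are nonnegative, and the right side of (7) is $O(\varepsilon)$. Discarding $\mathcal E^c$ thus loses only $O(\varepsilon^2\ell^2)=O(\omega/\ell)$. Lemma 5.3 now gives the lower bound for both types.

A first action of neither type makes the path irregular whenever job $1$ is a survivor. This adds at least $\varepsilon/4$ to the bound, which far exceeds $\omega$.

For the upper bound, follow an optimal strategy along regular paths, using the decreasing order in stage 2. If a player job completes at its head, or if $\mathcal E$ fails, keep to the same three stages with arbitrary choices. The first case changes $\mathbb E[\Phi]$ by $O(1/\ell)$. In the second, the charge is still $O(\varepsilon)$, so it contributes $O(\omega/\ell)$. ∎

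### 5.4 From the Batch to the M/G/1

Make each job of the batch a class. Add a class of *blockers*, with deterministic size $\varepsilon/2$. Give each of these classes arrival rate $\eta^2$. Add a class of *fillers* with rate $\eta$ and the deterministic size $\Theta(1/\eta)$ that brings the load to $\rho$. In this subsection, $O(\cdot)$ hides factors that are polynomial in $\ell$ and may depend on $\rho$.

**Lemma 5.5.** *Let $X$ be a nonempty set of fresh non-filler jobs, at most one per class, with the server free. Let $Q_0(X,u)$ be the least batch cost with first action $u$. Then idling has $Q\ge1/\lambda$, every other action has $Q(X,u)\ge(1-O(\eta))Q_0(X,u)$, and*
$$
\inf_uQ(X,u)\le\min_uQ_0(X,u)+O(\eta).
$$

*Proof.* *Lower bounds.* Viewing time spent on the initial jobs as idling, the later arrivals form a system that is empty at times $0$ and $\tau$. By Observation 2.1, the relative cost is at least the expected sum of the initial jobs' completion times. This is at least $1/\lambda$ if the server first idles. Otherwise, the initial jobs see a randomized batch policy. It carries out $u$ unless there is an arrival in the first four time units, which is an independent event of probability $O(\eta)$.

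*Upper bound.* We first show
$$
\sum_k\lambda_k\,h(\text{one fresh class }k\text{ job})=J^*. \tag{8}
$$
By the definition of $J^*$, this holds provided near-optimal policies have bounded $\mathbb E[\tau]$.

Let $J_F$ be the mean number of jobs in the FCFS queue of fillers alone. The Pollaczek–Khinchine formula gives $J^*\le J_F+O(\eta)$. Now apply Lemma 3.2 to the fillers alone, with the finite cap, treating other work as idling. A single deterministic class satisfies (4), so all regrets are nonnegative. Since $q_j\ge m_jx_j$, each unit of time with a filler present but none in service creates regret at least $1$. Each unit of time with only other jobs present also costs at least $1$. Summing over busy periods as in Observation 2.1,
$$
J(\pi)\ge J_F+1-\rho-\mathbb P(\text{system empty}).
$$
So near-optimal policies have $\mathbb P(\text{system empty})=1/(1+\lambda\mathbb E[\tau])\ge(1-\rho)/2$, which proves (8).

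Now run an optimal batch policy on $X$, ignoring arrivals. This takes time $T=O(1)$ and leaves a set $X'$ of new jobs. Continuing near-optimally gives relative cost arbitrarily close to
$$
\min_uQ_0(X,u)+\tfrac\lambda2\mathbb E[T^2]-J^*\mathbb E[T]+\mathbb E[h(X')].
$$
By (8), the case $|X'|=1$ contributes $J^*\mathbb E[Te^{-\lambda T}]\le J^*\mathbb E[T]$ to the last term. Lemma 3.2 for the $c\mu$ rule gives $h(X')\le O(|X'|^2/\eta)$. Since $\mathbb E[|X'|^2;|X'|\ge2]=O(\eta^2)$, the remaining cases contribute at most $O(\eta)$. ∎

### 5.5 Proof of Theorem 5.1

*Part (a).* Optimizing over segment policies is a recursion of polynomial depth on rationals of polynomial length, so Batch Scheduling is in PSPACE. By Lemmas 5.2 and 5.4, the optimal cost is at most $G'+\omega/32$ for yes instances and at least $G'+3\omega/32$ for no instances. The cost is $O(1)$ and $\omega=\ell^{-9}$, so the relative gap is inverse polynomial.

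*Part (b).* Let $X_0$ be the fresh batch. Take $\zeta=\omega/100$, and let $\eta$ be a sufficiently small inverse polynomial. By Lemma 5.5, a $\zeta$-optimal action at $X_0$ is within $\omega/50$ of optimal for the batch. By Lemma 5.4, it has type $-$ for yes instances and type $+$ for no instances.

*Part (c).* Let $\pi$ be a stationary policy attaining $J^*$. If $\pi$ visits a state with positive probability, its action there is $0$-optimal. Otherwise, changing the policy at the first visit would beat $J^*$. It thus suffices to show that $\pi$ visits $X_0$ with positive probability.

By Lemma 5.5, $\pi$ immediately starts a blocker that arrives to an empty system. Moreover, $\pi$ almost surely never pauses a blocker. Indeed, a blocker is shorter than a pause, so one could finish it instead and idle whenever $\pi$ would spend time on it. This would strictly lower the cost, contradicting Observation 2.1.

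With positive probability, the arrivals during the blocker's service are exactly one job of each batch class. When the blocker completes, the state is $X_0$. ∎

## 6 Deciding When to Preempt with Known Sizes

With known sizes, the batch problem is easy, since serving the shortest job first requires no preemption. Poisson arrivals alone make the problem hard.

**Theorem 6.1.** *For simple systems with known sizes, Optimal Action is #P-hard under polynomial-time Turing reductions. So is computing $J^*$ to within a given $\zeta$. The reductions use exponentially small load and $\zeta$.*

### 6.1 A Hard Sum

Given $\nu\ge4$ in unary and rationals $\alpha_1,\dots,\alpha_K$ within $1/(2\nu^2)$ of $1/\nu$, define
$$
Z=\sum_{i_1,\dots,i_\nu=1}^K\big((\alpha_{i_1}+\dots+\alpha_{i_\nu}-1)^+\big)^{\nu+1}.
$$

**Lemma 6.2.** *Computing $Z$ is #P-hard.*

*Proof.* Take a bipartite graph on vertices $1,\dots,2\nu$, with $\nu$ on each side. Encode edge $i=\{v,v'\}$ as $e_i=(\nu+1)^v+(\nu+1)^{v'}$, and let $T_0=\sum_v(\nu+1)^v$. There are no carries when adding $\nu$ edges. So the number of $\nu$-tuples of edges summing to $T_0$ is $\nu!$ times the number of perfect matchings.

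Setting $\alpha_i=1/\nu+(e_i-T/\nu)/W$ for a large integer $W$ lets us evaluate
$$
\sum_{i_1,\dots,i_\nu}\big((e_{i_1}+\dots+e_{i_\nu}-T)^+\big)^{\nu+1}
$$
at any rational $T$. This is a polynomial in $T$ on each of $[T_0-1,T_0]$ and $[T_0,T_0+1]$, and we can find both polynomials by interpolation. Up to sign, their coefficients of $T^{\nu+1}$ differ by the number of tuples summing to $T_0$. ∎

### 6.2 The Optimal Cost Encodes the Sum

Let pauses have length $1$, and use the following classes:

* *Large* jobs, of size $7$, with rate $\eta$.
* *Medium* jobs, of sizes $6-\alpha_1,\dots,6-\alpha_K$, each with rate $\eta$.
* *Small* jobs, of size $1$, with rate $\eta^{\nu+2}$.

In this section, $O(\cdot)$ hides factors at most exponential in a polynomial of the input length and independent of $\eta$. A sufficiently small $\eta$ thus has polynomially many bits.

We use Lemma 3.2 with $\bar g=\infty$. It applies to every stable policy, because each pause lasts one time unit and has regret at least $-O(N)$. Since $1\le\psi'\le1+O(\eta)$, prices lie in $[1,1+O(\eta)]$. Define
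$$
f(m,m')=mm'\big(\psi(1/m')-\psi(1/m)\big)^+.
$$
This is nondecreasing in $m$ and lies between $(m-m')^+$ and $(m-m')^++O(\eta)$. Starting a job $i$ of remaining size $m$ has regret $\sum_jf(m,m_j)$. Pausing it has regret $q_i+\Lambda/2+\sum_j(q_j-f(m,m_j))$. Idling has regret rate at least $1$.

A *run* is an uninterrupted stretch of service to one job. Its regret is its start regret plus its pause regret, if it is paused. Unpaused runs have nonnegative regret. Suppose a run starts with $z$ other jobs waiting and is paused at remaining size $m$. By monotonicity of $f$, its regret is at least
$$
1+z+\sum_{j\text{ arriving during the run}}\big(1-(m-m_j)^+-O(\eta)\big). \tag{9}
$$
Up to $O(\eta)$, a large arrival contributes $1$ to the sum, a medium arrival of type $i$ at least $-\alpha_i$, and a small arrival at least $-5$.

Call a run *$s$-crowded* if the seven time units after its start contain at least $s$ arrivals or any small arrival. We use three facts, the last two of which follow from (9).

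* **(F1)** For $s\le\nu+2$, given the past, a run is $s$-crowded with probability $O(\eta^s)$. The negative part of its regret on that event has expectation $O(\eta^s)$.
* **(F2)** A paused run that is not $\nu$-crowded has regret at least $1/(4\nu)$.
* **(F3)** A paused run with $z\ge1$ that is not $(\nu+2)$-crowded has regret at least $1/2$.

**Lemma 6.3.** *The gain from optimal preemption, $\gamma=J_0-J^*$, satisfies*
$$
\gamma=\frac{Z\,\eta^{\nu+1}}{\nu^\nu(\nu+1)!}+O(\eta^{\nu+2}).
$$

*Proof.* Consider the first run of a busy period, and suppose it is not $(\nu+1)$-crowded. By (9), its regret can be negative only if the job is large, exactly $\nu$ medium jobs have arrived, and the pause comes at a time $t<1$. The regret is then $1+\nu t-\alpha_{i_1}-\dots-\alpha_{i_\nu}+O(\eta)$. Up to this error, the best time to pause is at the $\nu$th arrival. So when the first job is large, the negative part of the regret has expectation at most $\Gamma+O(\eta^{\nu+1})$, where
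$$
\Gamma=\sum_{i_1,\dots,i_\nu}\int_0^\infty(\alpha_{i_1}+\dots+\alpha_{i_\nu}-1-\nu t)^+\,\frac{\eta^\nu t^{\nu-1}}{(\nu-1)!}\,dt=\frac{Z\eta^\nu}{\nu^\nu(\nu+1)!}.$$
This is attained up to $O(\eta^{\nu+1})$ by pausing at the $\nu$th arrival whenever the integrand is positive. Serving shortest job first nonpreemptively thereafter adds no regret. The first job is large with probability $\eta/\lambda$, so (3) gives $\gamma\ge\eta\Gamma-O(\eta^{\nu+2})$.

Conversely, take any policy. Let $L$ be the number of runs after the first. Let $Y$ be the idle time plus the number of paused runs that are not $\nu$-crowded. Each later run is due to an arrival or a pause, and
$$
(1-\rho)\mathbb E[\tau]\le7+\mathbb E[\text{idle time}+\text{number of pauses}].
$$
Together with (F1), this gives $\mathbb E[L]\le O(\eta)+3\mathbb E[Y]$. By (F1) and (F2),
$$
\mathbb E[\text{regret}]\ge-\frac\eta\lambda\Gamma-O(\eta^{\nu+1})+\frac{\mathbb E[Y]}{4\nu}-O(\eta^\nu)\mathbb E[L]
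\ge-\frac\eta\lambda\Gamma-O(\eta^{\nu+1}).
$$
Now (3) gives the matching bound. ∎

Let $U(X)=h(X)-V(X)$. By Lemma 3.2, $U(X)$ is the infimum of $\mathbb E[\text{regret}+\gamma\tau]$. The same count of runs shows
$$
U(X)=O(\eta^\nu)\quad\text{for every state with one job and a free server.} \tag{10}
$$

### 6.3 The Preemption Threshold Encodes the Optimal Cost

For $r\in[3,5]$, let $X_r$ be the state in which a medium job is in service with remaining size $r$, while one fresh small job and one fresh large job wait. Let $\Delta(r)$ be the regret of pausing now. It is computable in polynomial time, and $\Delta(r)=4-r+O(\eta)$. It is affine in $r$, even on $[1,5]$, because $\psi$ is affine on $[1/5,1]$. Define
$$
\theta(r)=\Delta(r)+\frac{\gamma}{1-\rho}.
$$

**Lemma 6.4.** *There is a number $\beta(r)$ such that, in state $X_r$, planning to finish the current job has $Q\le\beta(r)$ and pausing now has $Q\le\beta(r)+\theta(r)$. Every policy from $X_r$ has relative cost at least*
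$$
\beta(r)+\theta(r)\,\mathbb P(\text{the current run is paused})-O(\eta^{\nu+2}).
$$

*Proof.* Let $\sigma<\tau$ be the first time the server is free with exactly one job present, and let $X(\sigma)$ be the state at that time. Let $X^\circ$ be the state with one fresh large job and a free server. Set
$$
\beta(r)=V(X_r)+U(X^\circ)+\frac{\gamma(r+1)}{1-\rho}.
$$

For the upper bounds, either finish or pause the current job, then serve shortest job first nonpreemptively until $\sigma$. This adds no further regret and ensures $X(\sigma)=X^\circ$. By work conservation, $(1-\rho)\mathbb E[\sigma]$ is $r+1$ without the pause and $r+2$ with it. Continue near-optimally from $X^\circ$.

For the lower bound, let $p$ be the probability that the current run is paused. The relative cost is at least
$$
V(X_r)+\mathbb E[\text{regret before }\sigma]+\gamma\mathbb E[\sigma]+\mathbb E[U(X(\sigma))].
$$
At most $7$ units of work remain at $\sigma$, so $(1-\rho)\mathbb E[\sigma]\ge r+1+p$.

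Delaying the current run's pause does not bring its regret below $\Delta(r)$, and neither do medium or large arrivals. This run therefore has expected regret at least $p\Delta(r)-O(\eta^{\nu+2})$.

Every later run before $\sigma$ has $z\ge1$. In the rest of the proof, "crowded" means $(\nu+2)$-crowded. Let $Y$ be the idle time before $\sigma$ plus the number of these later runs that are uncrowded and have regret at least $1/2$. By (F3), this count includes all their uncrowded pauses. As in Lemma 6.3, the expected number of runs is $O(1+\mathbb E[Y])$. By (F1), the later runs and idling have expected regret at least
$$
\tfrac12\mathbb E[Y]-O(\eta^{\nu+2})(1+\mathbb E[Y]). \tag{11}
$$

Finally, suppose $X(\sigma)\ne X^\circ$, and consider the last time before $\sigma$ that a fresh large job starts. Another job is waiting then, and it is not a fresh large job. Either it has size at most $6$, making the start regret at least $1$, or it is a large job that was paused earlier. In both cases, some later run is crowded or counted in $Y$. Hence
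$$
\mathbb P(X(\sigma)\ne X^\circ)\le\mathbb E[Y]+O(\eta^{\nu+2})(1+\mathbb E[Y]).
$$
By (10), replacing $U(X(\sigma))$ with $U(X^\circ)$ loses $O(\eta^\nu)$ times this probability. The first term of (11) absorbs all the losses proportional to $\mathbb E[Y]$, which proves the bound. ∎

### 6.4 Proof of Theorem 6.1

The number $Z$ is rational, with a known denominator of polynomial length. By Lemma 6.3, knowing $\gamma$ to within $O(\eta^{\nu+2})$ determines $Z$ exactly when $\eta$ is small enough. Since $J_0$ is explicit, computing $J^*$ is #P-hard.

For Optimal Action, take $\zeta=\eta^{\nu+2}$. An action that plans a pause leads to one with probability $1-O(\eta)$. An action that plans to finish the job leads to a pause with probability $O(\eta)$. By Lemma 6.4, a $\zeta$-optimal action at $X_r$ therefore reveals the sign of $\theta(r)$, unless $\theta(r)=O(\eta^{\nu+2})$.

The function $\theta$ is affine with slope $-1+O(\eta)$, and $\theta(3)>0>\theta(5)$. Bisection thus finds, in polynomially many queries, a point $r$ with $\theta(r)=O(\eta^{\nu+2})$. Then $\gamma=-(1-\rho)\Delta(r)+O(\eta^{\nu+2})$, which determines $Z$. ∎

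## 7 Conclusion

In the multiclass M/G/1 with finite-variance sizes and overheads, one inequality per class determines whether preemption can help. If all the inequalities hold, the nonpreemptive $c\mu$ rule is exactly optimal. Finding optimal actions in general is PSPACE-hard with unknown sizes and #P-hard with known sizes.

The hardness results have three limits. They use an unbounded number of classes. The known-size reduction needs light traffic and exponential precision. The hard states are also rare, so we do not rule out an approximation scheme for steady-state mean response time. Finding such a scheme, and settling the complexity of a single class with unknown sizes, are natural next steps.
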